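\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\e}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Amplitude versus Frequency Modulation in the Impulsive Goodwin's Oscillator: Rate Limits and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Impulsive Goodwin's Oscillator (IGO) is a chain of first-order compartments under a negative feedback that sets the weights and the timing of impulses through two monotone functions. The plant is known to restrict the multipliers of the simplest periodic solution, the 1-cycle. This paper asks which restrictions remain when all solutions are considered. For every chain of order $n\ge3$ with distinct elimination rates, the answer depends on the kind of modulation. Under pure amplitude modulation, the supremum of the convergence rates of cycles is the mean of the two slowest elimination rates, and for $n=3$ the global attractor embeds in a plane. Under pure frequency modulation, a suitably designed cycle can have any real characteristic polynomial. Moreover, there is a single non-decreasing $C^1$ frequency modulation function for which the IGO has a stable 1-cycle, while rescaled iterates of its impulse-to-impulse map approximate every smooth orientation-preserving embedding of the $n$-ball in $\mathbb R^n$. For $n=3$ and combined modulation, all 1-cycles obey the rate limit, whereas a 2-cycle can have all its multipliers at zero.
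\end{abstract}

\section{INTRODUCTION}

A negative feedback loop around a chain of compartments has a narrow repertoire. However steep the feedback is, the continuous Goodwin's oscillator obeys the Poincar\'e--Bendixson theorem~\cite{MPS90}. Hormones and drugs, however, often enter the organism in discrete portions. The feedback may then act on the size of a portion or on the waiting time before the next one. These two actions have a similar effect on the mean supply, which suggests that they are interchangeable.

Both mechanisms are present in the Impulsive Goodwin's Oscillator (IGO), proposed as a model of endocrine regulation~\cite{Aut09} and extended to chains of any length in~\cite{PRM24}. Numerical studies have revealed period doubling and chaos in this model~\cite{ZCM12}. They have also shown a stable 1-cycle (a periodic solution with one impulse per period) coexisting with a stable 3-cycle~\cite{MPZ25a}.

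Design theory has concentrated on the 1-cycle. Proskurnikov and Medvedev~\cite{PM24} point out that two modulation slopes are too few to place the three multipliers of a third-order IGO. They also bound the convergence rate by the fastest elimination rate, and attribute the bound to the free motion of the plant between impulses. The later paper~\cite{MPZ25b} revises the stability criterion and bounds the spectral radius of a stable 1-cycle from below by the modulus of the Jacobian determinant, which may vanish. For a scalar plant, the single multiplier can be made zero~\cite{MP26}.

This paper asks whether such restrictions belong to the IGO or only to its 1-cycle. \emph{Given the plant, which multipliers, and more generally which dynamics, can monotone modulation functions produce?} It turns out that amplitude modulation keeps part of the rigidity of the continuous oscillator: no cycle converges faster than the mean of the two slowest elimination rates, and the attractor of the third-order model is planar. Frequency modulation removes both restrictions. With impulses of constant weight, one can assign the multipliers of a suitable cycle arbitrarily. One can even construct a single IGO that reproduces, approximately and on small scales, all smooth orientation-preserving dynamics of the dimension of the plant. The modulation functions in these results are built for the purpose and are not claimed to be of Hill type.

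Section~\ref{sec:igo} describes the model. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:ex} applies them to a dosing model. The proofs are collected in the appendices.

\section{IMPULSIVE GOODWIN'S OSCILLATOR}\label{sec:igo}

Throughout the paper, the plant is an arbitrary fixed chain
\begin{equation}\label{eq:plant}
\dot x=Ax,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad n\ge3.
\end{equation}
The matrix $A$ is lower bidiagonal, with diagonal entries $-a_i$ and subdiagonal entries $g_i>0$, where $0<a_1<\dots<a_n$. Impulses act along $B=e_1$, and $C=e_n^\top$. Put
\[
\bar a\triangleq(a_1+a_2)/2,\qquad g\triangleq g_1\cdots g_{n-1}.
\]
Let $Av_i=-a_iv_i$ and $Cv_i=1$. Then $B=\sum_ic_iv_i$ and
\[
h(t)\triangleq C\e^{At}B=\sum_ic_i\e^{-a_it},\quad c_i=\frac{g}{\prod_{j\ne i}(a_j-a_i)}.
\]
The function $h$ is positive on $(0,\infty)$, and $h(t)\sim gt^{n-1}/(n-1)!$ as $t\to0$. There are constants $\sigma_0,S_0>0$ such that
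\begin{equation}\label{eq:h}
h''\ge0\ \text{on }[0,\sigma_0],\qquad h'<0<h''\ \text{on }[S_0,\infty).
\end{equation}

\subsection*{Pulse-modulated feedback}

At a firing time $t_k$, the feedback reads $y_k=y(t_k)$ and adds $\lambda_kB$ to the state. It fires again at $t_{k+1}=t_k+T_k$, where
\[
\lambda_k=F(y_k),\qquad T_k=\Phi(y_k).
\]

\begin{definition}
The closed-loop system is an IGO if $F,\Phi\in C^1[0,\infty)$ take values between two positive constants and $F'\le0\le\Phi'$. The case of constant $\Phi$ is called \emph{pure amplitude modulation}, and that of constant $F$ is called \emph{pure frequency modulation}.
\end{definition}

All modulation functions below satisfy these conditions. ``Smooth'' means $C^\infty$.

\subsection*{Cycles and their multipliers}

The states $X_k=x(t_k^-)\ge0$ are iterates of the map~\cite{Aut09}
\[
Q(x)=\e^{A\Phi(Cx)}\bigl(x+F(Cx)B\bigr).
\]
Forward orbits are bounded. The \emph{global attractor} $\mathcal A$ is the union of all bounded two-sided orbits.

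An \emph{$m$-cycle} is an orbit of least period $m$. Its duration is $P=T_0+\dots+T_{m-1}$, and its monodromy matrix is $M=Q'(X_{m-1})\cdots Q'(X_0)$. Here
\begin{equation}\label{eq:jac}
Q'(X_k)=\e^{AT_k}\bigl[I+\bigl(\eta_kAx(t_k^+)-\xi_kB\bigr)C\bigr],
\end{equation}
with $\xi_k=-F'(y_k)\ge0$ and $\eta_k=\Phi'(y_k)\ge0$. The \emph{multipliers} are the eigenvalues of $M$. With $\rho$ denoting the spectral radius, the \emph{convergence rate} is
\[
\nu\triangleq-P^{-1}\ln\rho(M).
\]
The cycle is \emph{stable} if $\nu>0$ and \emph{deadbeat} if $\rho(M)=0$. Without feedback, $\nu=a_1$.

A \emph{schedule} is a periodic sequence $(\lambda_k,T_k)$. Since $A$ is Hurwitz, a schedule determines a unique periodic solution of $X_{k+1}=\e^{AT_k}(X_k+\lambda_kB)$, which depends smoothly on it. This solution is a cycle of an IGO if the points $(y_k,\lambda_k)$ and $(y_k,T_k)$ lie on the graphs of some $F$ and $\Phi$.

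\section{ATTAINABLE DYNAMICS}\label{sec:main}

\subsection*{Insufficiency of periodic pole placement}

Equation~\eqref{eq:jac} has the form of a memoryless periodic output feedback. Such feedback is known to overcome the shortage of parameters in pole placement~\cite{AW92}. That theory does not apply here, for two reasons. The gains have prescribed signs. Also, the IGO has no clock, so it can distinguish the phases of a cycle only by the output, on which the weights and intervals must depend monotonically. The first theorem shows that the sign constraint is a real obstruction, regardless of the number of gains.

\begin{theorem}\label{thm:am}
Let $\Phi\equiv T>0$.
\begin{enumerate}
\item Every cycle satisfies $\nu\le\bar a$. The supremum of $\nu$ over all $F$ and all cycles equals $\bar a$.
\item If $n=3$, the projection $x\mapsto(x_1+x_2,x_2+x_3)$ is injective on $\mathcal A$ and has a Lipschitz inverse there.
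\end{enumerate}
\end{theorem}

In the third-order model, adding frequency modulation does not lift the limit for 1-cycles, but it does for 2-cycles.

\begin{theorem}\label{thm:12}
Let $n=3$.
\begin{enumerate}
\item For all $F$ and $\Phi$, the 1-cycle satisfies $\nu<\bar a$.
\item There exist smooth $F$ and $\Phi$ for which the IGO has a deadbeat 2-cycle.
\end{enumerate}
\end{theorem}

Statement 1) improves the bound $\nu\le a_3$ of~\cite{PM24}.\footnote{That bound is deduced in~\cite{PM24} from the existence of a multiplier in $[\e^{-a_3T},\e^{-a_1T}]$. The argument has a sign error in the $(3,1)$ entry of the inverse eigenvector matrix, and the last example of~\cite{PM24} has no such multiplier. No result of~\cite{PM24} is used in the proofs below.}

\subsection*{Main result: universality of frequency modulation}

\begin{theorem}\label{thm:pole}
Let $\chi$ be a real monic polynomial of degree $n$.
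\begin{enumerate}
\item For every constant $F\equiv\lambda>0$, there is a smooth $\Phi$ such that the IGO has a cycle with $\det(zI-M)=\chi(z)$.
\item If a smooth $F$ may also be chosen, this can be achieved with an $(n+2)$-cycle.
\end{enumerate}
\end{theorem}

This freedom extends to nonlinear behavior. Denote by $\mathbb B$ the closed unit ball in $\mathbb R^n$.

\begin{theorem}\label{thm:univ}
For every constant $F\equiv\lambda>0$, there is a non-decreasing $\Phi\in C^1$, smooth outside a finite set, such that the IGO has both of the following properties.
\begin{enumerate}
\item It has a stable 1-cycle.
\item For every smooth orientation-preserving embedding $f:\mathbb B\to\mathbb R^n$ and every integer $r\ge1$, there are a state $X$, a scale $\varepsilon>0$ and an integer $q\ge1$ such that
\begin{equation}\label{eq:ren}
v\mapsto\varepsilon^{-1}\bigl(Q^q(X+\varepsilon v)-X\bigr)
\end{equation}
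is smooth on $\mathbb B$ and lies within $1/r$ of $f$ in $C^r(\mathbb B)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
The IGO of Theorem~\ref{thm:univ} has infinitely many stable cycles, and $\mathcal A$ has interior points. Every compact hyperbolic attractor of a smooth orientation-preserving diffeomorphism of $\mathbb R^n$ is topologically conjugate to an attractor of some iterate of $Q$.
\end{corollary}

\subsection*{Discussion}

First, the two modulations differ because \emph{the firing time is a memory}. The cycles of Theorem~\ref{thm:pole} consist of a large dose, or a burst that acts as one, followed by small impulses on the falling slope of the output. These \emph{probes} barely affect the plant, but each of them shifts all later firings. The shift accumulates a linear combination of output samples. A steep $\Phi$ reverses the shift inherited from earlier probes, so coefficients of both signs occur. The timing of the next dose thus becomes an arbitrary state feedback. Multirate controllers~\cite{HA88} use several samples in a similar way, but store them explicitly.

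Second, Theorem~\ref{thm:am} and Corollary~\ref{cor} separate the two mechanisms geometrically. For the same third-order plant, the attractor is always planar under pure amplitude modulation, and can contain a three-dimensional ball under pure frequency modulation.

Third, several tools are borrowed. Theorem~\ref{thm:am} uses the positivity of second compounds in negative feedback loops~\cite{WM21} and Hirsch's projection of unordered sets~\cite{H82}. The notion of universality in Theorem~\ref{thm:univ} is due to Bonatti and D\'iaz~\cite{BD03} and Turaev~\cite{T15}, who obtain it by perturbing general diffeomorphisms. Lemma~\ref{lem:dense} follows the splitting arguments used for narrow neural networks~\cite{DLJC}. The new step is to carry out such a construction with the plant fixed and only one monotone scalar function available.

Finally, Theorems~\ref{thm:pole} and~\ref{thm:univ} are existence results. The functions constructed may be steep and have a wide range, and the basins of attraction may be very small. If only finitely many pairs $(f,r)$ are prescribed, the proof of Theorem~\ref{thm:univ} gives an everywhere smooth $\Phi$.

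\section{NUMERICAL EXAMPLE}\label{sec:ex}

The atracurium model in~\cite{PM24} has $a_1=g_1=0.0374$, $a_2=0.1496$, $a_3=0.374$ and $g_2=0.056$. Its nominal 1-cycle has $\lambda=300$ and $T=20$. By Theorem~\ref{thm:12}, any choice of slopes gives
\[
\rho(M)>\e^{-20\bar a}\approx0.154 .
\]
The earlier lower bound was $\e^{-20a_3}\approx0.0006$, and a design reported in~\cite{PM24} attains $0.2348$.

Now keep the mean dose and the mean interval, but use the schedule
\[
(\lambda_0,T_0)=(590,19),\qquad(\lambda_1,T_1)=(10,21).
\]
Its outputs are $y_0\approx9.61$ and $y_1\approx18.02$, so it is compatible with monotone modulation. Set $F'(y_0)=0$ and $\Phi'(y_0)=-1/\dot y(t_0)\approx2.93$, which makes $M$ singular. The other two non-leading coefficients of $\det(zI-M)$ are affine in the slopes at $y_1$, and they vanish at
\[
F'(y_1)\approx-2.18,\qquad\Phi'(y_1)\approx4.14.
\]
All signs are admissible, so this 2-cycle is deadbeat. The slopes are of the same order as those used in~\cite{PM24}. These rounded values are illustrative and play no part in the proofs.

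\section{CONCLUSIONS}

The plant limits the convergence rate of every cycle under pure amplitude modulation, and of the third-order 1-cycle under any modulation. It places no restriction on the multipliers of longer cycles once the frequency modulation function may be chosen freely. Pure frequency modulation can also produce universal dynamics next to a stable 1-cycle. It remains open whether the function in Theorem~\ref{thm:univ} can be smooth everywhere, and how much of this freedom survives when $F$ and $\Phi$ are confined to narrow ranges.

\section*{APPENDIX A: Proof of Theorem~\ref{thm:am}}

Let $G^{(k)}$ denote the $k$th multiplicative compound of $G$. The matrix $\e^{AT}=\lim_j(I+AT/j)^j$ is a limit of products of non-negative bidiagonal matrices, so $(\e^{AT})^{(2)}\ge0$ entrywise. The compound $(I-\xi BC)^{(2)}$ sends $e_i\wedge e_n$ to $e_i\wedge e_n+\xi\,e_1\wedge e_i$ and fixes the other basis vectors. Hence it is entrywise at least $I$ for $\xi\ge0$. By~\eqref{eq:jac}, $M^{(2)}\ge(\e^{AP})^{(2)}\ge0$. Monotonicity of the Perron root gives
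\[
\rho(M)^2\ge\rho(M^{(2)})\ge\e^{-(a_1+a_2)P},
\]
that is, $\nu\le\bar a$.

For sharpness, take $m$ intervals $T$ with weights $1,\delta,\dots,\delta$, so that $P=mT$. At $\delta=0$, one has $y_k=\sum_{j\ge0}h(kT+jP)$ for $1\le k\le m$, with $y_m=y_0$. For large $m$, $h(t)>h(t')$ whenever $T\le t<t'$ and $t'\ge P$. Thus $y_0<y_k$ for $0<k<m$, and this persists for small $\delta>0$.

Choose $F$ equal to $\delta$ near $y_1,\dots,y_{m-1}$, with $F(y_0)=1$ and $F'(y_0)=-\xi$, where $\xi=\tr\e^{AP}/h(P)$. Then $M=\e^{AP}(I-\xi BC)$ has zero trace. As $m\to\infty$, $\xi\to1/c_1$, so for $k\ge2$
\[
\tr M^{(k)}=O(\e^{-(a_1+\dots+a_k)P})=O(\e^{-k\bar aP}).
\]
The characteristic polynomial of $\e^{\bar aP}M$ therefore has bounded coefficients. Hence $\rho(M)=O(\e^{-\bar aP})$ and $\nu\to\bar a$.

To prove 2), let $w_k$ be the difference of two bounded two-sided orbits. The mean value theorem and $CB=0$ give
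\[
w_k=(I+\xi_kBC)\e^{-AT}w_{k+1},\qquad\xi_k\ge0.
\]
For $\Sigma=\mathrm{diag}(1,-1,1)$, one has $\Sigma BC\Sigma\ge0$ and $\Sigma\e^{-AT}\Sigma\ge\e^{a_1T}I$. If $\Sigma w_0\ge0$, then $\Sigma w_{-k}\ge\e^{a_1Tk}\Sigma w_0$ for all $k\ge0$, which forces $w_0=0$. The same holds if $\Sigma w_0\le0$.

So, for $w_0\ne0$, the vector $\Sigma w_0$ has entries of both signs. In the maximum norm, $w_0$ is then at distance at least $\|w_0\|/2$ from the line through $(1,-1,1)^\top$. This line is the kernel of the projection.\QED

\section*{APPENDIX B: Proof of Theorem~\ref{thm:12}}

\subsection*{The 1-cycle}

Rescale time so that $T=1$, and put $r_i=\e^{-a_i}$. If $\xi=\eta=0$, then $\nu=a_1<\bar a$, so assume otherwise. Since $x(t_k^+)=\lambda(I-\e^A)^{-1}B$, formula~\eqref{eq:jac} gives the characteristic polynomial
\begin{equation}\label{eq:chi}
\chi(z)=\prod_i(z-r_i)\Bigl(1+\sum_i\frac{c_ir_i\gamma(a_i)}{z-r_i}\Bigr),
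\end{equation}
where $\gamma=\xi+\eta\lambda\psi>0$ and $\psi(a)=a/(1-\e^{-a})$. In particular,
\begin{equation}\label{eq:chir}
\chi(r_i)=gr_i\gamma(a_i)\prod_{j\ne i}\frac{r_i-r_j}{a_j-a_i}>0.
\end{equation}
For $s=a/2>0$, the bounds $0<s\coth s-1\le s^2/3$ give
\[
0<\psi''(a)=\frac{s\coth s-1}{2\sinh^2s}\le\frac16,
\]
and $\psi'$ increases from $1/2$ to $1$.

We first show that $\chi(-r_3)<0$. At $z=-r_3$, the last factor in~\eqref{eq:chi} equals $1-gG[a_1,a_2,a_3]$. Here brackets denote divided differences, and
\[
G(a)=\tfrac12\gamma(a)\bigl(1+\tanh(u/2)\bigr),\qquad u=a_3-a.
\]
It suffices to prove that $G[a,a_3]$ is non-increasing on $(0,a_3)$. The function $\omega(u)=\tanh(u/2)/u$ is decreasing, and
\[
2G[a,a_3]=\gamma[a,a_3]-\gamma(a)\omega(u).
\]
The derivative of this expression in $a$ is at most
\begin{multline*}
\frac1{u^2}\int_0^u\bigl(\gamma'(a+s)-\gamma'(a)\bigr)ds-\gamma'(a)\omega(u)\\
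\le\frac{\eta\lambda}{2u}\Bigl(\frac1u\int_0^u\min\{s/3,1\}\,ds-\tanh\frac u2\Bigr).
\end{multline*}
For $u\le3$, the average on the right is $u/6$, which is at most $\tanh(u/2)$ by concavity. For $u\ge3$, it is $1-3/(2u)\le1-2/(\e^u+1)=\tanh(u/2)$. This proves the claim.

Hence $\chi$ has a root $z_3\in(-r_3,r_3)$. Write $\chi(z)=(z-z_3)q(z)$. By~\eqref{eq:chir}, for $i=1,2$,
\[
\frac{q(r_i)}{r_i}=g\,\frac{r_1-r_2}{a_2-a_1}\cdot\gamma(a_i)\cdot\omega(a_3-a_i)\cdot\frac{r_i+r_3}{r_i-z_3}.
\]
Each of the last three factors is positive and no smaller for $i=2$ than for $i=1$, and the middle one is strictly larger. Since $q(z)-(z-r_1)(z-r_2)$ is affine,
\[
q(0)=r_1r_2+\frac{r_1q(r_2)-r_2q(r_1)}{r_1-r_2}>r_1r_2.
\]
The number $q(0)$ is a product of two multipliers, so $\nu<\bar a$.

\subsection*{The 2-cycle}

Take the weights $(1,\delta)$ and the intervals $(T,T+\delta)$, with $T>S_0$. For small $\delta>0$, \eqref{eq:h} gives $y_0<y_1$. Any non-negative $\xi_k,\eta_k$ are then realized by smooth monotone functions.

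Set $\xi_0=0$ and $\eta_0=-1/\dot y(t_0)$, which is positive by~\eqref{eq:h}. Then $\det M=0$. It remains to solve $\tr M=\tr\adj M=0$. This is a linear system for $(\eta_1,\xi_1)$ that depends continuously on $\delta$. It suffices to show that, at $\delta=0$ and for large $T$, it is non-singular and has a positive solution.

Put $E=\e^{AT}$, $r_i=\e^{-a_iT}$, $d=A(I-E^2)^{-1}B$, and
\[
h_k=CE^kB,\qquad b_k=-CE^kd=\sum_i\frac{c_ia_ir_i^k}{1-r_i^2}.
\]
Note that $b_0=b_2$, because $CAB=0$. With $\theta=\eta_1b_1$,
\begin{gather*}
M=E(I+w_1C)E(I+w_0C),\\
w_0=d/b_0,\qquad w_1=\theta Ed/b_1-\xi_1B.
\end{gather*}
Using $\adj(I+wC)=(1+Cw)I-wC$, the two equations become
\begin{align*}
(1-\alpha)\theta+\beta\xi_1&=1-\tr E^2,\\
(1-\alpha')\theta-\beta'\xi_1&=1,
\end{align*}
where
\begin{align*}
\alpha&=b_3/b_1,&\beta&=h_1b_1/b_0-h_2,\\
\alpha'&=b_0b_{-1}/(b_1b_{-2}),&\beta'&=h_{-1}b_{-1}/b_{-2}.
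\end{align*}
Recall that $c_1,c_3>0>c_2$. As $T\to\infty$, one has $\beta\to c_1$, $\beta'\to c_3$, $\alpha'\sim r_1r_3$, and
\[
\alpha-r_1^2=\frac1{b_1}\sum_{i\ge2}\frac{c_ia_ir_i(r_i^2-r_1^2)}{1-r_i^2}\sim\frac{|c_2|a_2}{c_1a_1}r_1r_2.
\]
So the system is non-singular for large $T$, and $\theta\to1$. The sign of $\xi_1$ is that of
\[
(1-\tr E^2)(1-\alpha')-(1-\alpha)=\alpha-r_1^2+o(r_1r_2),
\]
which is positive.\QED

\section*{APPENDIX C: Proof of Theorem~\ref{thm:pole}}

Fix an integer $p\ge n+1$. For a large number $S$, put
\begin{gather*}
T_0=S,\qquad T_k=S+1/k\quad(1\le k\le p),\\
t_k=T_0+\dots+T_{k-1}\quad(k\le p+1),\qquad P=t_{p+1}+\sigma.
\end{gather*}
We use two $P$-periodic schedules that depend on a large integer $N$. Both have an impulse at $t_0=0$ and \emph{probes} of weight $1/N$ at $t_1,\dots,t_p$.
\begin{itemize}
\item[(a)] Here $\sigma=\e^{-a_1(p+1/2)S/(n-1)}$. A \emph{burst} of $N$ further impulses is fired at $t_{p+1}+j\sigma/N$, $0\le j<N$. All weights equal $1/N$.
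\item[(b)] Here $\sigma=0$. There is no burst, and the impulse at $t_0$ has weight $1$.
\end{itemize}
In case (a), the scaling $x\mapsto N\lambda x$ turns $F\equiv1/N$ into $F\equiv\lambda$. The number $S$ is always fixed before $N$.

As $N\to\infty$, the burst contributes a Riemann sum, and the other small impulses contribute $O(1/N)$. Thus $x(t_k^+)\to\e^{At_k}\bar x$ for $0\le k\le p$, and $y_k\to\bar y(t_k)$ for $0\le k\le p+1$, where
\begin{gather*}
E=\e^{AP},\qquad\bar x=(I-E)^{-1}\int_0^1\e^{A\sigma s}B\,ds,\\
\bar y(t)=C\e^{At}\bar x=\sum_{j\ge0}\int_0^1h(t+\sigma s+jP)\,ds.
\end{gather*}
By~\eqref{eq:h}, $\bar y'<0<\bar y''$ on $[S_0,\infty)$. Also, $\bar x\to B$ as $S\to\infty$.

\begin{lemma}\label{lem:real}
For large $S$ and $N$, and any $\eta\in(0,\infty)^p$, each schedule is a cycle of an IGO with smooth $F,\Phi$ such that
\[
\Phi(y)=T_k+\eta_k(y-y_k)\quad\text{near }y_k,\quad1\le k\le p.
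\]
The function $\Phi$ is locally constant near the other outputs of the cycle, and $F$ is locally constant near all of them. In case (a), $F\equiv1/N$, and there is also a 1-cycle near whose output $\Phi$ is constant.
\end{lemma}

\proof
In case (b), $\bar y(0)=\bar y(t_{p+1})<\bar y(t_p)<\dots<\bar y(t_1)$. So $y_0<y_p<\dots<y_1$ for large $N$. This matches $T_0<T_p<\dots<T_1$, and the largest weight occurs at the smallest output. Monotone interpolation is therefore possible.

In case (a), as $S\to\infty$,
\[
\bar y(t_k)\asymp\e^{-a_1kS}\ \ (1\le k\le p+1),\quad\bar y(0)\asymp\e^{-a_1(p+1/2)S}.
\]
Hence $y(-\sigma)=y_{p+1}<y_0<y_p<\dots<y_1$ for large $S$ and $N$. On $[-\sigma,0]$, the output is convex. Indeed, impulses that precede the burst are at least $S$ old, and $h$ extended by zero is convex on $(-\infty,\sigma_0]$. The largest output $y_b$ at the impulses of the burst is thus less than $y_0$. Set $\Phi=\sigma/N$ near $[0,y_b]$ and interpolate as before.

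The 1-cycle of weight $1/N$ and period $T$ has output $Y(T)=N^{-1}\sum_{j\ge1}h(jT)$. As $N\to\infty$, $Y(S)\to0$ and $Y(\sigma/N)\to\sigma^{-1}\int_0^\infty h$. The latter exceeds $\bar y(0)$ for large $S$. So any $y_*\in(y_b,y_0)$ equals $Y(T_*)$ for some $T_*\in(\sigma/N,S)$, and one may take $\Phi=T_*$ near $y_*$.
\QED

Let $M_N(\eta)$ be the monodromy matrix of this cycle. Put
\[
d=A\bar x,\quad\ell_k=\frac{C\e^{At_k}}{\bar y'(t_k)},\quad\theta_k=-\eta_k\bar y'(t_k),\quad1\le k\le p.
\]
Then $\ell_kd=1$, and $\theta_k>0$ exactly when $\eta_k>0$. By~\eqref{eq:jac}, $M_N$ is a polynomial in $\eta$ of degree at most $p$. Its coefficients converge to those of
\[
M_\infty=EG_p,\qquad G_k=(I-\theta_kd\ell_k)\cdots(I-\theta_1d\ell_1).
\]
Set $G_0=I$, $\ell_0=0$, $\pi_{p+1}=1$, and
\[
\Delta_k=\ell_k-\ell_{k-1},\quad\pi_k=\prod_{j=k}^p(1-\theta_j),\quad u_k=\sum_{j=1}^k\pi_j\Delta_j.
\]
One has $G_k=I-dK_k$, where $K_0=0$ and
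\[
\ell_k-K_k=(1-\theta_k)(\ell_k-K_{k-1}).
\]
Since $\ell_kG_{k-1}=\ell_k-K_{k-1}$, induction on $k$ gives
\begin{equation}\label{eq:key}
\begin{gathered}
\pi_k\ell_kG_{k-1}=u_k,\\
M_\infty=E(I-dK),\qquad K=\ell_p-u_p.
\end{gathered}
\end{equation}

Call $\pi\in\mathbb R^p$ \emph{admissible} if $\pi_2,\dots,\pi_p\ne0$ and all the numbers $\theta_k=1-\pi_k/\pi_{k+1}$ are positive. Admissible vectors form an open set, on which they determine positive slopes $\eta$ smoothly.

\begin{lemma}\label{lem:rows}
For large $S$, any $n-1$ of the rows $\Delta_2,\dots,\Delta_p$ form a basis of the space of rows that annihilate $d$. For every row $K$, the affine space
\[
\Lambda_K=\{\pi\in\mathbb R^p:u_p=\ell_p-K\}
\]
contains an admissible vector.
\end{lemma}

\proof
All coordinates of $d$ in the basis $(v_i)$ are non-zero, so $d,v_2,\dots,v_n$ is a basis. For $i,k\ge2$, one has $\Delta_kd=0$ and, as $S\to\infty$,
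\[
\Delta_kv_i=(a_1c_1)^{-1}\e^{-(a_i-a_1)t_{k-1}}(1+o(1)).
\]
Recall that $t_k=kS+O(1)$. By the rearrangement inequality, each minor of order $n-1$ of $[\Delta_kv_i]_{k,i\ge2}$ is asymptotic to its antidiagonal term. These minors are therefore non-zero and of one sign. This proves the first claim.

By Cramer's rule, any $n$ consecutive rows among $\Delta_2,\dots,\Delta_p$ satisfy a linear relation with strictly alternating coefficients. Adding these relations with matching signs gives
\[
\sum_{k=2}^p\mu_k\Delta_k=0,\qquad(-1)^{p+1-k}\mu_k>0.
\]
Since $\Delta_1d=1$, the map $\pi\mapsto u_p$ is onto, so $\Lambda_K\ne\emptyset$. Add a large positive multiple of $(0,\mu_2,\dots,\mu_p)$ to any of its points. Then $\pi_k/\pi_{k+1}<0$ for $2\le k\le p$, and $\pi_1/\pi_2$ is close to zero.
\QED

\subsection*{The proof of Theorem~\ref{thm:pole}}

The matrix $E$ has distinct eigenvalues, and $Ed$ has no zero coordinate in its eigenbasis. So $(E,Ed)$ is controllable, and
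\begin{equation}\label{eq:bij}
K\mapsto\det(zI-E+EdK)
\end{equation}
is an affine bijection onto the real monic polynomials of degree $n$. Let $K_*$ correspond to $\chi$, and pick an admissible point of $\Lambda_{K_*}$.

The map $\pi\mapsto K$ is affine and onto, and admissibility is an open condition. Hence, near $K_*$, there is a smooth positive map $K\mapsto\eta(K)$ through the chosen point with $M_\infty(\eta(K))=E(I-dK)$. The maps $K\mapsto\det(zI-M_N(\eta(K)))$ converge to~\eqref{eq:bij} in $C^1$ near $K_*$. By the inverse function theorem, for large $N$ they take the value $\chi$ at points $K_N\to K_*$.

Lemma~\ref{lem:real} now gives statement 1) with schedule (a), and statement 2) with schedule (b) and $p=n+1$.\QED

\section*{APPENDIX D: Proof of Theorem~\ref{thm:univ}}

We use schedule (a) with $p=2n-2$. Put $\zeta=\e^{2\pi\mathrm i/n}$.

\begin{lemma}\label{lem:flex}
For large $S$ and $N$, there are positive slopes $\eta^*$ at which $M=M_N$ has the following properties.
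\begin{enumerate}
\item The map $\eta\mapsto\det(zI-M(\eta))$ into the monic polynomials is a submersion at $\eta^*$, with value $z^n-1$.
\item The map $(\eta^1,\dots,\eta^n)\mapsto M(\eta^n)\cdots M(\eta^1)$ is a submersion at $(\eta^*,\dots,\eta^*)$, with value $I$.
\item The solution of the variational equation that starts at a $\zeta$-eigenvector of $M(\eta^*)$ has non-zero output at every probe.
\item $\dot y(t_1)\ne0$.
\end{enumerate}
\end{lemma}

\proof
Follow the preceding proof with $\chi=z^n-1$, and put $\eta^*=\eta(K_N)$. The values in 1) and 2) are then exact, the latter by the Cayley--Hamilton theorem. The other requirements are open, so it suffices to verify them at $N=\infty$ for a suitable admissible point of $\Lambda_{K_*}$. Properties 1) and 4) are clear.

In controller canonical form, $E-EdK_*$ is the cyclic shift $\Pi$, and varying $K$ varies its last row freely. The derivative in 2) thus attains every matrix $\sum_{j=1}^n\Pi^{n-j}e_nk_j\Pi^{j-1}$, with arbitrary rows $k_j$. The vectors $\Pi^{n-j}e_n$ form a basis, so the derivative is onto.

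For 3), the eigenvector is
\[
w=(\zeta I-E)^{-1}Ed=\sum_{j\ge1}\zeta^{-j}E^jd.
\]
By~\eqref{eq:key}, it suffices to ensure $u_kw\ne0$ for all $k$. If $t+P\ge S_0$, the numbers $b_j=-\bar y'(t+jP)$, $j\ge1$, decrease strictly to zero. Hence
\[
(1-\zeta)C\e^{At}w=\sum_{j\ge1}(b_j-b_{j+1})(1-\zeta^{-j})
\]
has positive real part. In particular, $\ell_1w\ne0$ and $\ell_pE^{-1}w\ne0$. Everywhere on $\Lambda_{K_*}$,
\begin{gather*}
\pi_1=u_pd=\det(I-dK_*)\ne0,\\
u_pw=\ell_p(I-dK_*)w=\zeta\ell_pE^{-1}w\ne0.
\end{gather*}
Now apply the first claim of Lemma~\ref{lem:rows}. If $k\le n-1$, then $\Lambda_{K_*}$ has a point with $\pi_j=0$ for $2\le j\le k$, where $u_kw=\pi_1\ell_1w\ne0$. If $k\ge n$, it has a point with $\pi_j=0$ for $k<j\le p$, where $u_kw=u_pw\ne0$.

Thus none of the affine functions $u_kw$ vanishes identically on $\Lambda_{K_*}$. The admissible points form a non-empty relatively open subset of $\Lambda_{K_*}$, so at one of them all these functions are non-zero.
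\QED

Fix this cycle, with states $X_0,\dots,X_{m-1}$, $X_m=X_0$, and intervals $T_0,\dots,T_{m-1}$. Let $\Phi_0$ be the function that Lemma~\ref{lem:real} gives for $\eta^*$. For smooth functions $\phi=(\phi_1,\dots,\phi_p)$ on $\mathbb R$, let $R_\phi$ be the composition of the steps
\begin{equation}\label{eq:step}
v\mapsto\e^{AT_k}v+\phi_k(Cv)AX_{k+1},\quad k=0,\dots,m-1,
\end{equation}
where $\phi_k=0$ unless $1\le k\le p$. If $\phi_k(s)=\eta_ks$, then $R_\phi=M(\eta)$.

A \emph{$\kappa$-word} is a map $R_{\phi^L}\circ\dots\circ R_{\phi^1}$ such that $n$ divides $L$ and $\sup|(\phi_k^j)'-\eta_k^*|<\kappa$ for all $j$ and $1\le k\le p$.

\begin{lemma}\label{lem:dense}
For each $\kappa>0$, every smooth orientation-preserving embedding of $\mathbb B$ in $\mathbb R^n$ is a $C^\infty(\mathbb B)$ limit of $\kappa$-words.
\end{lemma}

\proof
Let $\mathcal S$ be the closure of the set of $\kappa$-words under $C^\infty$ convergence on compact sets. It is closed under composition. By Lemma~\ref{lem:flex}, it contains all matrices near $I$. Hence it contains the connected group $GL_n^+(\mathbb R)$.

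Take $L=n$ and $\phi_k^j(s)=\eta_k^*s$, and add $\tau\vartheta(s)$ to $\phi_1^1$, where $\vartheta\in C_c^\infty(\mathbb R)$ and $|\tau|$ is small. Since $M(\eta^*)^n=I$, the resulting word is $v\mapsto v+\tau\vartheta(cv)b$, with
\[
c=C\e^{AT_0},\qquad b=\frac{\e^{-AT_0}Ax(t_1^+)}{1+\eta_1^*\dot y(t_1)}.
\]
The denominator is non-zero because $M(\eta^*)$ is invertible, and $cb\ne0$ by property 4). Conjugation by $GL_n^+(\mathbb R)$ is transitive on the pairs $(b,c)$ with a given non-zero product $cb$. After rescaling $\vartheta$, it follows that $\mathrm{id}+\tau V\in\mathcal S$ for small $|\tau|$ whenever
\[
V(v)=\vartheta(cv)b,\qquad cb\ne0,\quad\vartheta\in C_c^\infty(\mathbb R).
\]

These fields are bounded, as are all their derivatives. For finitely many of them, the Euler products
\[
\bigl((\mathrm{id}+tV_1/j)\circ\dots\circ(\mathrm{id}+tV_l/j)\bigr)^{j}
\]
converge with all derivatives, as $j\to\infty$, to the time-$t$ flow of $V_1+\dots+V_l$. So this flow belongs to $\mathcal S$.

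Such sums are dense among smooth vector fields. Indeed, every polynomial field is a sum of terms $(cv)^ib$ with $c\ne0$, and each $b$ is a sum of two vectors outside $\ker c$. By continuous dependence, $\mathcal S$ contains the flows of all compactly supported fields. By composition, it also contains the time-one maps of time-dependent ones.

Every smooth orientation-preserving embedding of $\mathbb B$ is isotopic to the inclusion. By the isotopy extension theorem, it is the restriction of such a time-one map~\cite[Ch.~8]{H76}.
\QED

A word uses different functions in different rounds, whereas the IGO has only one $\Phi$. The next lemma moves the rounds to different output levels.

\begin{lemma}\label{lem:implant}
Let $W$ be a $\kappa$-word, with $\kappa<\min_k\eta_k^*$. There are constants $0<s_-\le s_+$ and, for every small $\delta>0$, a smooth function $\Psi$ with $|\Psi'|<\kappa$ that vanishes outside
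\[
U=\bigcup_{k=1}^p\{y:\delta s_-/2<|y-y_k|<2\delta s_+\},
\]
such that the following holds. For $\Phi=\Phi_0+\Psi$, a map of the form~\eqref{eq:ren} converges to $W$ in $C^\infty(\mathbb B)$ as $\delta\to0$. This map uses the values of $\Phi$ only on $U$ and on intervals where $\Phi_0$ is constant.
\end{lemma}

\proof
By appending copies of $M(\eta^*)^n=I$, we may take the length $L$ of $W$ to be a large multiple of $n^2$. Then $L/n+1$ is coprime to $L$. So $\zeta_L=\zeta\e^{2\pi\mathrm i/L}$ is a primitive $L$th root of unity, close to the non-real number $\zeta$.

By property 1) of Lemma~\ref{lem:flex}, $\zeta_L$ is an eigenvalue of $M(\eta')$ for slopes $\eta'$ that tend to $\eta^*$ as $L\to\infty$. Fix $L$ so large that $|\eta_k'-\eta_k^*|<\kappa/2$ and property 3) persists. The variational equation with slopes $\eta'$ then has a real $Lm$-periodic solution whose output at probe $k$ of round $j$ is
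\[
s_{jk}=\mathrm{Re}(\alpha\beta_k\zeta_L^j),\qquad\beta_k\ne0,
\]
where $\alpha\in\mathbb C$ is free. For generic $\alpha$, the numbers $s_{1k},\dots,s_{Lk}$ are non-zero and distinct for each $k$. Put $s_-=\min|s_{jk}|$ and $s_+=\max|s_{jk}|$.

Repeat the schedule $L$ times, and change the interval after probe $k$ of round $j$ to
\[
T_{jk}=T_k+\delta\eta_k's_{jk}.
\]
For the other impulses, keep $T_{jk}=T_k$. Let $X_{jk}$ be the periodic solution of this schedule, with indices read cyclically. Its derivative in $\delta$ at zero solves
\[
v_{j,k+1}=\e^{AT_k}v_{jk}+\eta_k's_{jk}AX_{k+1},
\]
where the last term occurs only at probes. This equation has a unique $Lm$-periodic solution, which must be the one found above. At the probes, therefore,
\[
y_{jk}\triangleq CX_{jk}=y_k+\delta s_{jk}+O(\delta^2).
\]

Put $\varepsilon=\delta^2$. Choose $H$ so that $\mathbb B$ and its images under all initial segments of the steps of $W$ lie in $\{|v|<H\}$. On the \emph{windows} $|y-y_{jk}|\le\varepsilon H$, define $\Psi$ by
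\[
(\Phi_0+\Psi)(y_{jk}+\varepsilon s)=T_{jk}+\varepsilon\phi_k^j(s).
\]
For small $\delta$, the windows are disjoint and lie in $U$, where $\Phi_0$ has the slopes $\eta_k^*$. On each window,
\[
|\Psi'|<\kappa,\qquad\Psi=\delta(\eta_k'-\eta_k^*)s_{jk}+O(\delta^2).
\]
Set $\Psi=0$ outside $U$. Across each remaining gap, the difference quotient of $\Psi$ has a limit as $\delta\to0$, of modulus at most $2|\eta_k'-\eta_k^*|<\kappa$. So $\Psi$ extends smoothly with $|\Psi'|<\kappa$, and $\Phi_0+\Psi$ is non-decreasing.

For $|v|\le H$, write $\phi=\phi_k^j(Cv)$. Then
\begin{multline*}
\varepsilon^{-1}\bigl(Q(X_{jk}+\varepsilon v)-X_{j,k+1}\bigr)\\
=\e^{A(T_{jk}+\varepsilon\phi)}v+\varepsilon^{-1}(\e^{\varepsilon\phi A}-I)X_{j,k+1}.
\end{multline*}
This also holds, with $\phi=0$, at the other impulses, since $\Phi$ is locally constant there. As $\delta\to0$, the right-hand side converges to~\eqref{eq:step} with all derivatives. Composing the $Lm$ steps proves the claim, with $X=X_{1,0}$ and $q=Lm$.
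\QED

\subsection*{The proof of Theorem~\ref{thm:univ}}

Choose a $C^\infty$-dense sequence $(f_i)$ of orientation-preserving embeddings of $\mathbb B$ in which each term recurs infinitely often. Put $\kappa_i=\min_k\eta_k^*/(i+1)$. Lemmas~\ref{lem:dense} and~\ref{lem:implant} provide a function $\Psi_i$, with $|\Psi_i'|<\kappa_i$, for which a map~\eqref{eq:ren} lies within $1/i$ of $f_i$ in $C^i(\mathbb B)$.

Choose the parameters $\delta_i$ successively, so small that the corresponding sets $U_i$ have disjoint closures and shrink to $\{y_1,\dots,y_p\}$. The series
\[
\Phi=\Phi_0+\sum_i\Psi_i
\]
converges in $C^1$, because the supports are disjoint and $\|\Psi_i\|_{C^1}\to0$. Its sum is non-decreasing, has the same range as $\Phi_0$, and is smooth outside $\{y_1,\dots,y_p\}$.

By the last assertion of Lemma~\ref{lem:implant}, the $i$th map is unaffected by the other summands. This proves 2). The 1-cycle of Lemma~\ref{lem:real} is also unaffected, and its monodromy matrix is $\e^{AT_*}$. This proves 1).\QED

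\subsection*{The proof of Corollary~\ref{cor}}

Approximating $f(v)=\alpha v$, $0<\alpha<1$, gives attracting fixed points of iterates of $Q$ whose spectral radii are dense in $(0,1)$. Powers of finitely many monodromy matrices cannot produce such a set, so there are infinitely many stable cycles.

Approximating $f(v)=2v$ gives a ball that is contained in its own image under some $Q^q$. Each of its points has a bounded backward orbit, so the ball lies in $\mathcal A$.

Finally, a compact hyperbolic attractor can be scaled into the interior of $\mathbb B$. It persists, up to topological conjugacy, under $C^1$-small perturbations of the map~\cite[Ch.~18]{KH95}.\QED

\end{document}
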